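\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tail Indices of Arbitrarily Dependent Latent Factors:\\ Minimax Rates from Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $N$ independent copies of $X=AY$, where $A$ is an unknown well-conditioned matrix. The coordinates of $Y$ have Hall-type tails with separated positive extreme value indices, and nothing is assumed about their dependence. We find the minimax rate for each index up to constants. It is an explicit function of that index, its two neighbours and the second-order parameter. If $X$ has finite variance, the univariate rate is unattainable for every index below the largest. The minimax rate is attained, with no moment assumption, by an estimator built from maxima alone. This estimator uses the second-order parameter; a version without tuning constants loses at most a factor $\ln\ln N$. For an explicit range of parameters, Hill's estimator of the largest index is polynomially slower in the worst case, for every deterministic intermediate sequence.
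\end{abstract}

\section{Introduction and main results}

Let $X_1,\dots,X_N$ be independent copies of a random vector
\begin{equation}\label{model}
X=AY,\qquad Y=(Y^{(1)},\dots,Y^{(d)})^\top,
\end{equation}
where the invertible matrix $A$ is unknown and $Y$ is not observed. Suppose that the variables $|Y^{(j)}|$ have regularly varying tails with extreme value indices $\gamma_1>\dots>\gamma_d>0$. For $v\ne0$, the variable $|\ip vX|$ has index $\gamma_i$, where $i$ is the position of the first non-zero coordinate of $A^\top v$. So the law of $X$ determines all the indices, whatever the dependence within $Y$. However, every direction outside one unknown hyperplane shows only $\gamma_1$. The problem of estimating the other indices arises when one looks for the portfolio with the lightest tail. It also arises for the error in a regression on a heavier-tailed, possibly endogenous, regressor.

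Meerschaert and Scheffler \cite{MS98} estimated a single index from the growth of a sum of squares. In \cite{MS99} they treated unknown coordinates by means of the eigenvalues of $\sum X_lX_l^\top$. Their method assumes attraction to an operator stable law, does not distinguish indices below $1/2$, and converges at a logarithmic rate. In dimension one, McElroy and Politis \cite{MP} obtained polynomial rates by comparing blocks of two widths. Markovich and Vai\v ciulis \cite{MV} then covered all $\gamma>0$ by using block maxima in place of block sums. Related statistics appear in \cite{SMT,Vai}.

The closest work on model (\ref{model}) known to us is by Virta, Lietz\'en, Viitasaari and Ilmonen \cite{VLVI}. They show that Hill's estimator \cite{Hill} with $k$ order statistics keeps its limit law if $A$ is estimated with error $o(k^{-1/2}N^{-\gamma_1})$. With a root-$N$ estimator of $A$ this requires $\gamma_1<1/2$. Such an estimator also needs structure, for example independent coordinates. Minimax rates for the index are classical when $d=1$, see \cite{HW,Drees}. For linear factor models, \cite{ZBMNW} gives minimax rates for the tail dependence.

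In this paper we restrict only the marginal laws of $Y$, and we determine the minimax rate for every $\gamma_j$. Our starting point is the passage from sums to maxima in \cite{MV}, which we apply both to the search for directions and to the estimation of the indices.

Fix $d$, $\rho<0$ and $K\ge8$. For a random variable $\xi$, let $F$ be the distribution function of $|\xi|$ and put $V(t)=\inf\{x\ge0: F(x)\ge e^{-1/t}\}$. We write $\xi\in\mathcal H(\gamma)$ if
\begin{equation}\label{hall}
|\ln V(t)-\gamma\ln t|\le Kt^{\rho},\qquad t\ge K .
\end{equation}
This is a uniform version of the Hall condition used in \cite{MV}. Scale constants are absorbed into $A$. Let $\mathcal P$ be the set of laws of vectors (\ref{model}) such that $\|A\|\le K$, $\|A^{-1}\|\le K$, $Y^{(j)}\in\mathcal H(\gamma_j)$ for all $j$, and
\begin{equation}\label{gap}
\gamma_1\le K,\qquad \gamma_d\ge1/K,\qquad \gamma_j-\gamma_{j+1}\ge1/K\quad(1\le j<d).
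\end{equation}
Joint regular variation is not required, and $A$ need not be identifiable.

The estimator has two steps. Put $n=[N/2]$, where $[\cdot]$ is the integer part. For $j=1,\dots,d$ in turn, project $X_1,\dots,X_n$ onto the orthogonal complement of the vectors $e_1,\dots,e_{j-1}$ already found. Let $R_j$ be the length of the longest projection and $e_j$ its direction. This is Gram--Schmidt orthogonalization with the pivoting rule of \cite{BG}. If some $R_j\le1$, all estimates are set to zero.

Next, divide the remaining observations into $2k$ blocks of width $m$, where $k=[(N-n)/(2m)]$. Let $L_{j,i}$ be the maximum of $|\ip{e_j}{X_l}|$ over the $i$th block, and define
\begin{equation}\label{est}
\hat\gamma_j(m)=\frac1{2k\ln2}\sum_{i=1}^k\bigl|\ln_+L_{j,2i-1}-\ln_+L_{j,2i}\bigr|,\qquad \ln_+x=\ln(1\vee x).
\end{equation}
Apart from the truncation at $1$, this is the statistic of \cite{MV} with two sub-blocks per block in place of $m$.

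To describe the rate, define for $a>0$ and $0<\eps\le1$
\begin{equation}\label{omega}
\omega_a(\eps)=\eps\Bigl(1+\int_1^{1/\eps}y^{-1/a}\dd y\Bigr).
\end{equation}
For fixed $a$, this is of order $\eps$ if $a<1$, of order $\eps\ln(e/\eps)$ if $a=1$, and of order $\eps^{1/a}$ if $a>1$. For real $1\le m\le N$ put
\[
B_j^+(m)=\omega_{\gamma_{j-1}}\bigl((m/N)^{\gamma_{j-1}-\gamma_j}\bigr),\qquad
B_j^-(m)=\omega_{\gamma_{j+1}}\bigl(m^{\gamma_{j+1}-\gamma_j}\bigr),
\]
with $B_1^+=B_d^-=0$. These terms measure the influence of the heavier and of the lighter neighbour. Finally, let
\[
U_j(m)=(m/N)^{1/2}+B_j^+(m),\qquad D_j(m)=m^\rho+B_j^-(m),\qquad
r_{N,j}=\min_{1\le m\le N}\{U_j(m)+D_j(m)\}.
\]
For fixed indices such that neither neighbour of $\gamma_j$ equals $1$,
\begin{equation}\label{rate}
r_{N,j}\asymp N^{-\kappa_j\tau_j/(\kappa_j+\tau_j)},\qquad
\kappa_j=\frac12\wedge\frac{\gamma_{j-1}-\gamma_j}{1\vee\gamma_{j-1}},\qquad
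\tau_j=|\rho|\wedge\frac{\gamma_j-\gamma_{j+1}}{1\vee\gamma_{j+1}},
\end{equation}
where $\kappa_1=1/2$ and $\tau_d=|\rho|$. A neighbour equal to $1$ may add a logarithmic factor, which is included in the definition of $r_{N,j}$.

The block width is chosen from the set $\mathcal M$ of powers of two in $[2,N/\ln N]$. Let $\tilde U_j$ and $\tilde D_j$ be obtained from $U_j$ and $D_j$ by replacing each $\gamma_i$ with $\ln R_i/\ln N$. Let $\hat m_j$ minimize $\tilde U_j+\tilde D_j$ over $\mathcal M$. This choice uses $\rho$. Following Lepski's method \cite{Lep} (see \cite{CK} for its use with tail indices), let $\check m_j$ be the smallest $m\in\mathcal M$ such that
\[
|\hat\gamma_j(m)-\hat\gamma_j(m')|\le\tilde U_j(m')\ln\ln N\quad\text{for all } m'\in\mathcal M,\ m'\ge m .
\]
This choice uses neither $\rho$ nor $K$.

\begin{theorem}\label{upper}
Let $1\le j\le d$.

(i) For every $\alpha>0$ there are $C$ and $N_0$ such that, for $N\ge N_0$ and every law in $\mathcal P$,
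\[
\P\bigl(|\hat\gamma_j(\hat m_j)-\gamma_j|>Cr_{N,j}\bigr)\le\alpha,\qquad
\P\bigl(|\hat\gamma_j(\check m_j)-\gamma_j|>Cr_{N,j}\ln\ln N\bigr)\le\alpha .
\]

(ii) Fix a law in $\mathcal P$. If $m=m(N)$ is deterministic, $k\to\infty$ and $\sqrt k\,\{B_j^+(m)+D_j(m)\}\to0$, then
\[
\sqrt k\,\bigl(\hat\gamma_j(m)-\gamma_j\bigr)\xrightarrow{\ \rm d\ }
\mathcal N\Bigl(0,\ \gamma_j^2\Bigl(\frac{\pi^2}{12\ln^22}-1\Bigr)\Bigr).
\]
\end{theorem}

The next theorem shows that no estimator improves on $r_{N,j}$, even if all the other indices are known.

\begin{theorem}\label{lower}
Let $\gamma_1,\dots,\gamma_d$ satisfy the inequalities (\ref{gap}) strictly, and fix $j$. For all large $N$ there are $\Delta_N\asymp r_{N,j}$ and laws $P_0,P_1\in\mathcal P$ with the following properties. The indices of $P_0$ are $\gamma_1,\dots,\gamma_d$. Those of $P_1$ are the same, except that $\gamma_j$ is replaced by $\gamma_j-\Delta_N$. Every estimator $T_N$ based on $N$ observations satisfies
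\[
\max_{i=0,1}P_i^{\otimes N}\bigl(|T_N-\gamma_j(P_i)|\ge\Delta_N/2\bigr)\ge1/4 .
\]
\end{theorem}

Section 2 compares these results with the univariate rate, with methods based on sums, and with Hill's estimator. All proofs are in Section 3.

\section{Comparison}

If $Y^{(j)}$ were observed, the optimal rate would be $N^{\rho/(1-2\rho)}$, which is the case $d=1$ of (\ref{rate}). Suppose that (\ref{gap}) holds strictly and that neither neighbour of $\gamma_j$ equals $1$. By Theorems \ref{upper} and \ref{lower}, the univariate rate is attainable in model (\ref{model}) if and only if
\[
\gamma_{j-1}-\gamma_j\ge\tfrac12(1\vee\gamma_{j-1})\qquad\text{and}\qquad
\gamma_j-\gamma_{j+1}\ge|\rho|\,(1\vee\gamma_{j+1}),
\]
where a condition involving a missing neighbour is dropped. If $X$ has finite variance, then $\gamma_1<1/2$ and the first condition fails for every $j\ge2$.

Principal components cannot replace the pivots in the first step. Let $d=2$ and $\gamma_1<1/2$, and let $Y$ have independent symmetric coordinates. A vector orthogonal to the first column of $A$ is an eigenvector of $\E XX^\top$ only when the two columns are orthogonal. In all other cases both principal components have index $\gamma_1$.

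It remains to ask whether the second step could use Hill's estimator
\[
\gamma_N^{(H)}(k;W)=\frac1k\sum_{i=0}^{k-1}\ln W_{N-i,N}-\ln W_{N-k,N},
\]
where $W_{1,N}\le\dots\le W_{N,N}$ are the order statistics of a positive sample. Hill's estimator can already lose for the largest index, where no direction has to be found.

\begin{theorem}\label{hill}
Let $d=2$, let $\gamma_1,\gamma_2$ satisfy (\ref{gap}), and put $\tau=(\gamma_1-\gamma_2)/(1+\gamma_2)$. For every deterministic sequence $k\to\infty$ with $k/N\to0$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \sup\ \P\bigl(|\gamma^{(H)}_N(k;W)-\gamma_1|\ge cN^{-\tau/(1+2\tau)}\bigr)\ge1/4 .
\]
The supremum is over $W=Y^{(1)}+\eta Y^{(2)}$ with $\eta\in\{0,1\}$, and over all joint laws of $Y$ with Fr\'echet marginals $\exp(-x^{-1/\gamma_1})$ and $\exp(-x^{-1/\gamma_2})$.
\end{theorem}

By Lemma \ref{pert} below, the statistic (\ref{est}) computed from the same series $W$, with a suitable width, has rate $r_{N,1}$ uniformly over these laws. This is polynomially faster whenever $\tau<|\rho|$. The reason is that Hill's estimator gives full weight to one order statistic, which a dependent perturbation can displace. The theorem does not cover random $k$ or smoothed versions of Hill's estimator.

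As an example, take $\gamma_1=1/2$, $\gamma_2=1/4$ and $\rho=-1$. The univariate rate is $N^{-1/3}$. The minimax rates are $N^{-1/6}$ for $\gamma_1$ and $N^{-1/5}$ for $\gamma_2$. The worst-case error of Hill's estimator of $\gamma_1$ is at least of order $N^{-1/7}$.

\section{Proofs}

The letters $c,C$ denote positive constants whose values may change. Up to the end of the proof of Theorem \ref{upper}, they depend only on $d,\rho,K$, and on $M$ or $\alpha$ where these appear.

Let $Z$ be a unit Fr\'echet variable, $\P(Z\le z)=e^{-1/z}$. The maximum of $m$ independent copies of $|\xi|$ has the law of $V(mZ)$. Taking $m=1$, we see that $\xi\in\mathcal H(\gamma)$ with $1/K\le\gamma\le K$ implies
\begin{equation}\label{tails}
\P(|\xi|>x)\le Cx^{-1/\gamma}\quad(x>0),\qquad \P(|\xi|>x)\ge cx^{-1/\gamma}\quad(x\ge1).
\end{equation}

We need three properties of $\omega_a$, for $1/K\le a\le K$ and $0<\eps\le1$:
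\begin{gather}
\omega_a(\eps)=\int_0^1\bigl(1\wedge(\eps/x)^{1/a}\bigr)\dd x\ \ge\ \frac1{1+a}\int_0^\infty\bigl(1\wedge(\eps/x)^{1/a}\bigr)\frac{\dd x}{1+x},\label{w1}\\
\omega_a(\eps)\asymp\sum_{p\in\{1,2,4,\dots\},\ p\le1/\eps}\frac{(\eps p)^{1/a}}p,\label{w2}\\
\lambda^{-1}\omega_a(\eps)\le\omega_a(\eps/\lambda)\le3\lambda^{-1/K}\omega_a(\eps),\qquad\lambda\ge1.\label{w3}
\end{gather}
The equality in (\ref{w1}) is a substitution. It gives $\omega_a(\eps)\ge\eps^{1/a}$, and hence the inequality. Splitting $(0,1)$ into dyadic intervals gives (\ref{w2}). The left side of (\ref{w3}) is immediate from (\ref{omega}). For the right side, split the integral at $y=\lambda$ to get
\[
\int_1^{\lambda/\eps}y^{-1/a}\dd y\le\lambda^{1-1/K}\Bigl(2+\int_1^{1/\eps}y^{-1/a}\dd y\Bigr).
\]

It follows that $U_j$ increases, $D_j$ decreases, and both change by a bounded factor when $m$ is doubled. The choice $m=\sqrt N$ shows that $r_{N,j}\le CN^{-c}$. By (\ref{omega}) and (\ref{w3}), changing the indices by $O(1/\ln N)$ changes $U_j$ and $D_j$ by bounded factors, uniformly in $1\le m\le N$.

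Call $\theta\in\mathbb R^d$ \emph{$(j,M)$-good} if
\[
M^{-1}\le|\theta_j|\le M,\qquad |\theta_i|\le MN^{\gamma_j-\gamma_i}\ \ (i<j),\qquad|\theta_i|\le M\ \ (i>j).
\]

\begin{lemma}\label{pivot}
For every $\alpha>0$ there are $M$ and $N_0$ such that, for $N\ge N_0$ and every law in $\mathcal P$, the following holds with probability at least $1-\alpha$. For all $j$, we have $M^{-1}\le R_j/N^{\gamma_j}\le M$ and the vector $A^\top e_j$ is $(j,M)$-good.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pivot}]
Put $\Sigma=\mathrm{diag}(n^{\gamma_1},\dots,n^{\gamma_d})$ and $\tilde Y_l=\Sigma^{-1}A^{-1}X_l$. By (\ref{tails}), there is $M_1\ge1$ such that $\max_{l\le n}|\tilde Y_l|\le M_1$ with probability at least $1-\alpha/2$. We first show that these points do not all lie near one hyperplane through the origin.

Fix a unit vector $\varphi$ and put $w_i(s)=|\varphi_i|s^{-\gamma_i}$ for $1\le s\le n$. Suppose that one index $i$ dominates at $s$, meaning that $w_i(s)\ge Qw_{i'}(s)$ for all $i'\ne i$. If $Q$ is a sufficiently large constant, then (\ref{tails}) gives
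\[
\P\Bigl(|\ip\varphi{\tilde Y_1}|>\frac{w_i(s)}2\Bigr)\ge\P\bigl(|Y^{(i)}|>(n/s)^{\gamma_i}\bigr)-\sum_{i'\ne i}\P\Bigl(|Y^{(i')}|>\frac Q{2d}(n/s)^{\gamma_{i'}}\Bigr)\ge\frac{cs}n .
\]
By (\ref{gap}), the ratio of two non-zero functions $w_i$ lies in $(1/Q,Q)$ only for $\ln s$ in an interval of length at most $2K\ln Q$. Hence, for any fixed $T\ge1$ and large $n$, some index dominates at some $s\in[T,Q^{d^2K}T]$. At that point $w_i(s)\ge d^{-1/2}(Q^{d^2K}T)^{-K}=:4\eta$. Therefore
\[
\P\Bigl(\max_{l\le n}|\ip\varphi{\tilde Y_l}|\le2\eta\Bigr)\le e^{-cT}.
\]
The unit sphere has an $(\eta/M_1)$-net with at most $(3M_1/\eta)^d\le CT^{Kd}$ points. Choose $T$ so large that the union bound over this net is at most $\alpha/2$. With probability at least $1-\alpha$, we then have both $\max_{l\le n}|\tilde Y_l|\le M_1$ and
\begin{equation}\label{inner}
\max_{l\le n}|\ip v{X_l}|\ge\eta\,|\Sigma A^\top v|\qquad\text{for all }v\in\mathbb R^d .
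\end{equation}

We work on this event. For a unit vector $v$ orthogonal to $e_1,\dots,e_{j-1}$, the left side of (\ref{inner}) is at most $R_j$. By a dimension count, one such $v$ satisfies $(A^\top v)_i=0$ for all $i>j$. Thus $R_j\ge\eta n^{\gamma_j}/K$. On the other hand, $R_1\cdots R_d$ is the absolute determinant of the $d$ selected observations, so it is at most $(KM_1)^dn^{\gamma_1+\dots+\gamma_d}$. Together these bounds give $R_j\le Cn^{\gamma_j}$ for each $j$.

Let $\Theta$ be the matrix with columns $A^\top e_j$. Its entries are bounded by $K$, and (\ref{inner}) with $v=e_j$ gives $|\Theta_{ij}|\le Cn^{\gamma_j-\gamma_i}$. In particular, the entries above the diagonal are $O(n^{-1/K})$. Since $|\det\Theta|=|\det A|\ge K^{-d}$, the diagonal entries are bounded away from zero for large $n$.
\end{proof}

\begin{lemma}\label{pert}
Let $Y$ be as in the definition of $\mathcal P$, let $\theta$ be $(j,M)$-good, and let $2\le m\le N$. Let $L$ be the maximum of $m$ independent copies of $|\ip\theta Y|$. On a suitable probability space there is a unit Fr\'echet variable $Z$ such that
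\begin{equation}\label{couple}
\E\bigl|\ln_+L-\ln|\theta_j|-\gamma_j\ln(mZ)\bigr|\le C\{B_j^+(m)+D_j(m)\}.
\end{equation}
Moreover, $\P(|\ln_+L-\gamma_j\ln m|>x)\le Ce^{-cx}$ for all $x>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pert}]
Write $\gamma=\gamma_j$. Let $L^{(i)}$ be the maximum of $|Y^{(i)}|$ over the block, and put $L'=|\theta_j|L^{(j)}$ and $S=\sum_{i\ne j}|\theta_i|L^{(i)}$. Then $|L-L'|\le S$. By (\ref{tails}),
\begin{equation}\label{Stail}
\P(S>xm^\gamma)\le C\sum_{i\ne j}\bigl(1\wedge(\eps_i/x)^{1/\gamma_i}\bigr),\qquad
\eps_i=\begin{cases}(m/N)^{\gamma_i-\gamma},&i<j,\\ m^{\gamma_i-\gamma},&i>j.\end{cases}
\end{equation}
The quantity $(\eps_i/x)^{1/\gamma_i}$ equals $(m/N)\{x(m/N)^\gamma\}^{-1/\gamma_i}$ for $i<j$, and $m(xm^\gamma)^{-1/\gamma_i}$ for $i>j$. So for $0<x\le1$, the largest summand on each side of $j$ is that of the neighbour of $j$. By (\ref{w1}),
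\begin{equation}\label{Slog}
\E\ln(1+S/m^\gamma)\le C\sum_{i\ne j}\omega_{\gamma_i}(\eps_i)\le C\{B_j^+(m)+B_j^-(m)\}.
\end{equation}

Next we control cancellation. By (\ref{tails}) and (\ref{gap}), there is a constant $t_0\ge1$ such that, for $t_0\le t\le N/t_0$,
\[
\P(|\ip\theta Y|>t^\gamma)\ge\frac1t\Bigl(c-C\sum_{i<j}(t/N)^{1-\gamma/\gamma_i}-C\sum_{i>j}t^{1-\gamma/\gamma_i}\Bigr)\ge\frac c{2t}.
\]
A lower bound of the same form holds for $|\theta_jY^{(j)}|$. Split the block into two parts of size at least $m/3$. Let $S_1,S_2$ and $Q_1,Q_2$ be the versions of $S$ and of $1\vee(L\wedge L')$ for the two parts. We obtain
\begin{equation}\label{Qtail}
\P(Q_i\le t^\gamma)\le Ce^{-cm/t},\qquad i=1,2,
\end{equation}
for $t_0\le t\le N/t_0$. After a change of constants this holds for all $t>0$. Indeed, the probability is zero for $t<1$, monotonicity covers $1\le t<t_0$, and $m/t\le t_0$ when $t>N/t_0$. (If $N<t_0^2$, then $m/t$ is bounded for all $t\ge1$.) In particular, $\E(1\vee(m^\gamma/Q_i))\le C$.

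Since $S\le S_1+S_2$ and $1\vee(L\wedge L')\ge Q_1\vee Q_2$,
\[
|\ln_+L-\ln_+L'|\le\ln(1+S_1/Q_2)+\ln(1+S_2/Q_1).
\]
In each ratio the numerator and the denominator are independent. Using $\ln(1+xy)\le(1\vee y)\ln(1+x)$ and (\ref{Slog}), we get
\[
\E|\ln_+L-\ln_+L'|\le C\{B_j^+(m)+B_j^-(m)\}.
\]

Enlarging the space if necessary, write $L^{(j)}=V(mZ)$, where $V$ belongs to $Y^{(j)}$. Choose a constant $t_1\ge K$ such that $L'\ge1$ on $\{mZ\ge t_1\}$. On this event, (\ref{hall}) gives
\[
\bigl|\ln_+L'-\ln|\theta_j|-\gamma\ln(mZ)\bigr|\le K(mZ)^\rho,
\]
and $\E Z^\rho<\infty$. The complement has probability $e^{-m/t_1}$, and on it the left side is at most $C(1+|\ln(mZ)|)$. By the Cauchy--Schwarz inequality its contribution is $O(m^\rho)$. This proves (\ref{couple}). The last assertion follows from (\ref{Qtail}) for the lower tail, and from (\ref{tails}), (\ref{Stail}) and $L\le L'+S$ for the upper tail.
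\end{proof}

The last lemma is used for the lower bound. It produces a prescribed change of a density by moves of a prescribed order of size.

\begin{lemma}\label{flow}
Let $g$ be supported in $[u/2,2u]$, with $\int g=0$ and $|g|\le w/u$. For every integer $p\ge1$ there is a finite measure on pairs $(y,y')\in[u/2,4u]^2$ such that:

(a) its marginals have densities at most $Cpw/u$, and the second density minus the first equals $g$;

(b) its image under $|y'-y|$ is supported in $[u/p,4u/p]$ and has density at most $Cp^2w/u$.

\noindent Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{flow}]
Write $g=g_+-g_-$. Both parts have the same mass, which is at most $2w$. Give $(x,\xi)$ the product of $g_-(x)\dd x$ and the uniform law on $[3u,4u]$, and put $y_i=x+i(\xi-x)/p$. Add the image measures of the pairs $(y_{i-1},y_i)$, $1\le i\le p$. Then add the same construction with $g_+$ in place of $g_-$ and with the pairs reversed.

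The difference of the marginals telescopes. The uniform terms cancel, leaving $g_+-g_-$. In each $y_i$, either $x$ or $\xi$ has coefficient at least $1/2$, so $y_i$ has density at most $4w/u$. Each of the $2p$ step lengths lies in $[u/p,4u/p]$ and has density at most $2pw/u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Condition on $X_1,\dots,X_n$, on the event of Lemma \ref{pivot} taken with $\alpha/2$. Apply Lemma \ref{pert} to each block, with $\theta=A^\top e_j$. This gives independent unit Fr\'echet variables $Z_i$ such that
\begin{equation}\label{repr}
\E\Bigl|\hat\gamma_j(m)-\frac{\gamma_j}{2k\ln2}\sum_{i=1}^k\Bigl|\ln\frac{Z_{2i-1}}{Z_{2i}}\Bigr|\Bigr|\le C\{B_j^+(m)+D_j(m)\}.
\end{equation}
The variable $\ln(Z_1/Z_2)$ is standard logistic. Its absolute value has mean $2\ln2$ and second moment $\pi^2/3$. Since $\alpha$ is arbitrary, (ii) follows from the central limit theorem. We also get, conditionally,
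\begin{equation}\label{risk}
\E|\hat\gamma_j(m)-\gamma_j|\le C\{U_j(m)+D_j(m)\},\qquad m\in\mathcal M .
\end{equation}

Let $m_0$ be the smallest $m\in\mathcal M$ with $D_j(m)\le U_j(m)$. For large $N$ it exists and exceeds $2$. As $D_j(m_0/2)>U_j(m_0/2)$, monotonicity gives $r_{N,j}\ge U_j(m_0/2)$. Hence $U_j(m_0)+D_j(m_0)\le Cr_{N,j}$.

By Lemma \ref{pivot}, $\ln R_i/\ln N=\gamma_i+O(1/\ln N)$, so $\tilde U_j\asymp U_j$ and $\tilde D_j\asymp D_j$. Therefore $U_j(\hat m_j)+D_j(\hat m_j)\le Cr_{N,j}$. The width $\hat m_j$ depends only on $X_1,\dots,X_n$, so (\ref{risk}) and Markov's inequality give the first bound in (i).

By Lemma \ref{pert}, the summands in (\ref{est}) have uniformly exponential tails. For $m\in\mathcal M$ we have $k\ge c\ln N$, and for $m\ge m_0$ the bias is at most $CU_j(m)$. Bernstein's inequality shows that
\[
|\hat\gamma_j(m)-\gamma_j|\le(\ln\ln N)^{2/3}U_j(m)\le\tfrac12\tilde U_j(m)\ln\ln N\qquad\text{for all }m\in\mathcal M,\ m\ge m_0,
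\]
outside an event of probability at most $C\ln N\exp\{-c(\ln\ln N)^{4/3}\}\to0$. When these inequalities hold, $\check m_j\le m_0$, because $\tilde U_j$ increases. The definition of $\check m_j$, used with $m'=m_0$, then gives
\[
|\hat\gamma_j(\check m_j)-\gamma_j|\le\tfrac32\tilde U_j(m_0)\ln\ln N\le Cr_{N,j}\ln\ln N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
As in \cite{HW}, we compare two laws. The new point is that most of the change in the tail can be produced by a change of coordinates, which leaves the observations untouched.

Write $a=\gamma_{j-1}$, $\gamma=\gamma_j$ and $b=\gamma_{j+1}$. Constants may now depend on the indices. We construct the law of the coordinates $(h,y,z)$ of $X$ in positions $j-1,j,j+1$. A missing neighbour is omitted throughout. The other coordinates are independent Fr\'echet variables with the required indices, the same under both laws.

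Let $\mu_\gamma$ be the law with distribution function $\exp(-x^{-1/\gamma})$, and let $f_\gamma$ be its density. Then $f_\gamma(x)\asymp x^{-1/\gamma-1}$ for $x\ge1$. If the law of $|\xi|$ agrees with $\mu_\gamma$ on $(4^\gamma,\infty)$, then $\xi\in\mathcal H(\gamma)$. The same notation is used for $a$ and $b$. Put $x_0=4^\gamma$.

We choose a small $\eta>0$, then $T\ge16\vee(4/\eta)^{1/\gamma}$, and then a small $c_0>0$. The constants $c,C$ below do not depend on these three. For large $N$, let $m\in[1,N]$ solve $U_j(m)=D_j(m)$, so that $r_{N,j}/2\le U_j(m)\le r_{N,j}$. Put
\[
\Delta=\Delta_N=c_0U_j(m),\quad\gamma'=\gamma-\Delta,\quad s=m^\Delta,\quad\delta=\eta(TN)^{\gamma-a},\quad y'=y+\delta h+\eta z .
\]
Note that $\Delta\ln N\to0$. Under $P_0$ the latent coordinates will be $(h,y,z)$. Under $P_1$ they will be $(h,y'/s,z)$. Both mixing matrices are close to the identity, and both index vectors satisfy (\ref{gap}) for large $N$.

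\medskip\noindent\emph{Step 1. The second tail.}
Let $G(x)=\exp(-x^{-1/\gamma})-\exp(-(x/s)^{-1/\gamma'})$. For $x=t^\gamma$ we have $(x/s)^{-1/\gamma'}=t^{-1}(m/t)^{\Delta/\gamma'}$, and therefore
\[
|G(x)|+x|G'(x)|\le C\Delta\,(1+|\ln(t/m)|)/t,\qquad t\ge1 .
\]
For $l\in\mathbb Z$ put $u_l=2^lm^\gamma$ and $t_l=u_l^{1/\gamma}$. Let $l_0$ be the least $l$ with $u_l\ge2x_0$. It is negative for large $N$. Take a smooth non-negative partition of unity $\chi_l(x)=\chi(x/u_l)$ on $(0,\infty)$, with $\chi$ supported in $[1/2,2]$. The functions $g_l=-(\chi_lG)'$ satisfy
\begin{equation}\label{gl}
\int g_l=0,\qquad|g_l|\le C\Delta(1+|l|)f_\gamma,\qquad l\ge l_0 .
\end{equation}

Let $I^+=\{l\ge0:t_l\le N\}$ if $B_j^+(m)\ge U_j(m)/2$, and $I^+=\emptyset$ otherwise. Let $I^-=\{l:l_0\le l<0\}$ if $B_j^-(m)\ge D_j(m)/2$, and $I^-=\emptyset$ otherwise. Put $J=\{l\ge0\}\setminus I^+$, and define
\[
f^*=f_\gamma+\sum_{l\in I^-\cup I^+\cup J}g_l\qquad\text{on }(x_0,\infty).
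\]
The sum runs over all $l\ge l_*$, where $l_*$ is $l_0$ or $0$. On $[u_{l_*},\infty)$, the function $f^*$ is the density of the law $\exp(-(x/s)^{-1/\gamma'})$. On $(x_0,4(TN)^\gamma]$ we have $f^*\ge f_\gamma/2$ for large $N$, by (\ref{gl}). Also $\int_x^\infty(f^*-f_\gamma)=G(x)\sum_{l\ge l_*}\chi_l(x)$, which vanishes at $x=x_0$.

Suppose that $|y'|$ has density $f^*$ on $(x_0,\infty)$. We claim that $y'/s\in\mathcal H(\gamma')$. By the last identity, its quantile $V(t)$, $t\ge K$, lies between $t^\gamma/s$ and $t^{\gamma'}$, and equals $t^{\gamma'}$ when $st^{\gamma'}>u_{l_*}$. Thus
\[
|\ln V(t)-\gamma'\ln t|\le\Delta\,|\ln(m/t)|\ \mathbf 1\{st^{\gamma'}\le u_{l_*}\}.
\]
If $l_*=l_0$, the indicator confines $t$ to a bounded set, and the right side tends to zero uniformly. If $l_*=0$, it requires $t\le m$. In that case $\Delta\le2c_0m^\rho$, so the right side is at most $2c_0t^\rho/|\rho|$. This proves the claim for small $c_0$ and large $N$.

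\medskip\noindent\emph{Step 2. Producing the change with the neighbours.}
For $l\in I^+$ put
\[
\eps_l=\delta t_l^{a-\gamma}\le1,\qquad q_l=\Delta(1+|l|)/\omega_a(\eps_l).
\]
For $p\in\{1,2,4,\dots\}$ with $p\le1/\eps_l$, let $\pi_{l,p}$ be proportional to $(\eps_lp)^{1/a}/p$, with $\sum_p\pi_{l,p}=1$. Apply Lemma \ref{flow} to $\pi_{l,p}g_l$, with $u=u_l$ and this $p$. By (\ref{w2}) and (\ref{gl}), we may take $pw=Cq_l(\eps_lp)^{1/a}/t_l$. Send the pair $(y,y')$ to the point $(h,y,z)=((y'-y)/\delta,\,y,\,0)$. This agrees with the definition of $y'$.

After summation over $p$, the densities of $y$ and $y'$ are at most $Cq_l/(t_lu_l)$ on $[u_l/2,4u_l]$. So they are at most $Cq_lf_\gamma$. For a given $p$, the value $|h|$ lies in $[v,4v]$, where $v=u_l/(p\delta)=t_l^a/(\eps_lp)$. Its density is at most
\[
Cpw/v\le Cq_lv^{-1/a-1}.
\]
These intervals have bounded overlap as $p$ varies. They lie in $[4^a,(TN)^a]$, since $v\ge t_l^a$ and $4v\le4N^\gamma/\delta\le(TN)^a$. Hence level $l$ gives $|h|$ a density at most $Cq_lf_a$.

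For $l\in I^-$ do the same with $(b,\eta)$ in place of $(a,\delta)$. Thus $\eps_l=\eta t_l^{b-\gamma}\le1$, and the pair is sent to $(0,\,y,\,(y'-y)/\eta)$. The densities of $y$ and $y'$ are again at most $Cq_lf_\gamma$. The density of $|z|$ is supported in $[4^b,\infty)$ and is at most $Cq_lf_b$.

In both cases $\eps_l$ grows geometrically with $|l|$. Its starting value, at $l=0$, is $\eta T^{\gamma-a}(m/N)^{a-\gamma}$ in the first case and $\eta m^{b-\gamma}$ in the second. By (\ref{w3}) and the definition of $I^\pm$,
\[
\sum_{l\in I^+}q_l\le Cc_0T^{a-\gamma}/\eta,\qquad\sum_{l\in I^-}q_l\le Cc_0/\eta .
\]
For small $c_0$, the sum of all these measures therefore has the following properties. The densities of $|h|$ and $|z|$ on $(0,\infty)$ are at most $f_a$ and $f_b$. The densities of $y$ and $y'$ are at most $f_\gamma/8$.

\medskip\noindent\emph{Step 3. Placing the unused mass.}
Place the unused part of $\mu_a$ on $(4^a,(TN)^a]$ at the points $(h,-\delta h/2,0)$. Place the unused part of $\mu_b$ on $(4^b,\infty)$ at the points $(0,-\eta z/2,z)$. At all these points $y'=-y$, so they contribute equally to the laws of $|y|$ and $|y'|$. At $x>x_0$ the density of this contribution is at most
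\[
C\delta^{1/a}x^{-1/a-1}\mathbf 1\{x\le\eta(TN)^\gamma\}+C\eta^{1/b}x^{-1/b-1}\le C\eta^{1/\gamma}f_\gamma(x)\le f_\gamma(x)/8,
\]
provided that $\eta$ is small.

Let $\Lambda$ be the sum of the measures of Steps 2 and 3. Let $\nu$ and $\nu^*$ be the densities of $|y|$ and $|y'|$ under $\Lambda$ on $(x_0,\infty)$. Then
\begin{equation}\label{nu}
\nu\le f_\gamma/4,\qquad\nu^*\le f_\gamma/4,\qquad\nu^*-\nu=\sum_{l\in I^-\cup I^+}g_l .
\end{equation}
We also have $\nu^*\le f^*$. For $x\le4(TN)^\gamma$ this follows from $f^*\ge f_\gamma/2$. For larger $x$, only the unused part of $\mu_b$ contributes. There $\nu^*(x)\le C\eta^{1/b}x^{-1/b-1}$, while $f^*(x)\ge cx^{-1/\gamma'-1}$ and $\gamma'>b$.

\medskip\noindent\emph{Step 4. The two laws.}
Define $P_0$ and $P_1$ by adding three parts to $\Lambda$:
\begin{itemize}
\item the restriction of $\mu_a$ to $h>(TN)^a$, placed at $(h,0,0)$ for $P_0$ and at $(h,-\delta h,0)$ for $P_1$;
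\item a density on the half-line $\{(0,y,0):y>x_0\}$, equal to $f_\gamma-\nu$ for $P_0$ and to $f^*-\nu^*$ for $P_1$;
\item an atom at the origin which makes the total mass one.
\end{itemize}
Before the atom is added, the two masses are equal and at most $3(1-e^{-1/4})<1$. So the atoms are positive and equal.

Under both laws, the law of $|h|$ agrees with $\mu_a$ on $(4^a,\infty)$, and that of $|z|$ agrees with $\mu_b$ on $(4^b,\infty)$. On $(x_0,\infty)$, the density of $|y|$ under $P_0$ is $f_\gamma$, and the density of $|y'|$ under $P_1$ is $f^*$. By Step 1, both laws belong to $\mathcal P$ and have the stated indices.

Let $H^2=\int(\sqrt{\mathrm dP_0}-\sqrt{\mathrm dP_1})^2$. This quantity is subadditive over corresponding parts of the two measures. By (\ref{nu}), the densities on the half-line differ by $\sum_{l\in J}g_l$. Hence
\[
H^2\le\frac2{TN}+\int_{x_0}^\infty\frac{(\sum_{l\in J}g_l)^2}{f_\gamma-\nu}\le\frac1{8N}+C\Delta^2\sum_{l\in J}\frac{(1+l)^2}{t_l}.
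\]
If $I^+=\emptyset$, then $\Delta\le2c_0(m/N)^{1/2}$, and the last term is at most $C\Delta^2/m\le Cc_0^2/N$. Otherwise $t_l>N$ on $J$, and the last term is at most $C\Delta^2\ln^2N/N=o(1/N)$. Thus $NH^2\le1/4$ for small $c_0$ and large $N$. The total variation distance between $P_0^{\otimes N}$ and $P_1^{\otimes N}$ is at most $(NH^2)^{1/2}\le1/2$. So the two probabilities in the theorem sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hill}]
Write $\gamma=\gamma_1$, $b=\gamma_2$, $t=N/k$, $\zeta=t^{-\tau}$ and $s_N=N^{-\tau/(1+2\tau)}$. Since $\zeta k^{-\tau}=N^{-\tau}$, we have $s_N\le\zeta\vee k^{-1/2}$.

Suppose that the theorem fails. Then there are a subsequence and $c_N\to0$ along which the error is less than $c_Ns_N$ with probability greater than $3/4$, for all the laws considered. Passing to a further subsequence, we may assume that $\zeta\sqrt k$ is bounded or tends to infinity.

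In the first case take $W=Y^{(1)}$. Given $W_{N-k,N}$, Hill's estimator is distributed as the mean of $k$ independent log-excesses. As the threshold tends to infinity, their variance tends to $\gamma^2$ and their third moments stay bounded. By the Berry--Esseen inequality, the estimator falls in a given interval of length $o(k^{-1/2})$ with probability tending to zero. Since $s_N=O(k^{-1/2})$, this is a contradiction.

In the second case, let $u\sim t^\gamma$ satisfy $\P(Y^{(1)}>u)=1/t$. The event $E=\{|Y^{(1)}/u-1|\le\zeta\}$ has probability at most $C\zeta/t$. Couple the two variables so that $Y^{(2)}$ takes its largest values exactly on $E$. Then, on $E$,
\[
Y^{(2)}\ge c(t/\zeta)^b=c\zeta t^\gamma .
\]
Put $W=Y^{(1)}+Y^{(2)}$ and $y_*=Y^{(1)}_{N-k,N}$. As $y_*/u=1+O_{\P}(k^{-1/2})$, we have $|y_*/u-1|\le\zeta/2$ with probability tending to one. When this holds, each of the $k+1$ largest values of $Y^{(1)}$ either lies in the window defining $E$ or exceeds $u(1+\zeta)$. In both cases the corresponding value of $W$ is at least $y_*+c\zeta u$. Therefore
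\begin{equation}\label{shift}
\ln W_{N-k,N}-\ln y_*\ge c\zeta .
\end{equation}

The mean of the upper logarithms moves much less. For every observation,
\[
\ln W_l\le\ln(Y^{(1)}_l\vee y_*)+\ln(1+Y^{(2)}_l/y_*).
\]
Sum this over the $k$ largest $W_l$. When $y_*\ge u/2$, we get
\[
\frac1k\sum_{i=0}^{k-1}\ln\frac{W_{N-i,N}}{Y^{(1)}_{N-i,N}}\le\frac{2t^b}u+\frac1k\sum_{l=1}^N\ln\Bigl(1+\frac{2Y_l^{(2)}}u\Bigr)\mathbf 1\{Y_l^{(2)}>t^b\}.
\]
By (\ref{w1}), the right side has expectation at most $C\omega_b(t^{b-\gamma})=C\omega_b(\zeta^{1+b})$. This is $o(\zeta)$, because $1+b>1\vee b$. With (\ref{shift}) we conclude that
\[
\gamma_N^{(H)}(k;Y^{(1)})-\gamma_N^{(H)}(k;W)\ge c\zeta
\]
with probability tending to one. But both estimators lie within $c_Ns_N=o(\zeta)$ of $\gamma$ with probability at least $1/2$. This contradiction completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BG} Businger, P., Golub, G.H.: Linear least squares solutions by Householder transformations. Numer. Math. 7 (1965)
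\bibitem{CK} Carpentier, A., Kim, A.K.H.: Adaptive and minimax optimal estimation of the tail coefficient. Statist. Sinica 25 (2015)
\bibitem{Drees} Drees, H.: Minimax risk bounds in extreme value theory. Ann. Statist. 29 (2001)
\bibitem{HW} Hall, P., Welsh, A.H.: Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. 12 (1984)
\bibitem{Hill} Hill, B.M.: A simple general approach to inference about the tail of a distribution. Ann. Statist. 3 (1975)
\bibitem{Lep} Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35 (1990)
\bibitem{MV} Markovich, N., Vai\v ciulis, M.: Modification of moment-based tail index estimator: sums versus maxima. arXiv:1710.03084 (2017)
\bibitem{MP} McElroy, T., Politis, D.N.: Moment-based tail index estimation. J. Statist. Plann. Inference 137 (2007)
\bibitem{MS98} Meerschaert, M.M., Scheffler, H.-P.: A simple robust estimation method for the thickness of heavy tails. J. Statist. Plann. Inference 71 (1998)
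\bibitem{MS99} Meerschaert, M.M., Scheffler, H.-P.: Moment estimator for random vectors with heavy tails. J. Multivariate Anal. 71 (1999)
\bibitem{SMT} Stoev, S.A., Michailidis, G., Taqqu, M.S.: Estimating heavy-tail exponents through max self-similarity. IEEE Trans. Inform. Theory 57 (2011)
\bibitem{Vai} Vai\v ciulis, M.: Local-maximum-based tail index estimator. Lith. Math. J. 54 (2014)
\bibitem{VLVI} Virta, J., Lietz\'en, N., Viitasaari, L., Ilmonen, P.: Latent model extreme value index estimation. arXiv:2003.10330 (2020)
\bibitem{ZBMNW} Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V.A., Wang, S.: Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862 (2023)
\end{thebibliography}

\end{document}
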